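# Strategic voters can keep an Instant Runoff Voting election tied

Claude

*Autonomous unpublished manuscript*

**Abstract.** I study large Instant Runoff Voting elections in which every voter is strategic, ballots rank all candidates, and turnout is Poisson with a known distribution of preferences. For any number $\kappa\ge3$ of candidates and any lottery over them, I construct an open set of electorates with equilibria that approximate that lottery as closely as desired. These equilibria lie in sets of polls that best-response dynamics cannot leave, and with $n$ expected voters every ballot is pivotal with probability of order $n^{-1/2}$. So there is no bound on the number of viable candidates. With many candidates, one whom a majority ranks last can win with probability close to one. In contrast, Single-Member District Plurality cannot sustain the uniform lottery in this sense for any $\kappa\ge3$, and with three candidates it cannot sustain any uncertain outcome.

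## 1 Introduction

Much of the debate over Instant Runoff Voting (IRV) concerns the incentive to vote strategically, and that incentive runs through the chance that one ballot decides the election. With $n$ voters and known preferences, this chance is of order $n^{-1/2}$ when a decisive contest is expected to be tied, and exponentially small when none is close (Myerson, 2000). But voters determine how close an election is, and they respond to what they expect. Can strategic voters keep an IRV election close?

Under Single-Member District Plurality (SMDP), strategic voters desert trailing candidates (Palfrey, 1989; Cox, 1994), and the standard equilibria that preserve a third candidate are unstable (Fey, 1997; see also Weigel et al., 2026). Equilibrium ties are known under Borda and negative voting (Myerson and Weber, 1993; Myerson, 2002). Bouton (2013) and Bouton and Gratton (2015) analyze three-candidate, two-round runoffs, and the latter find that strictly perfect equilibria exclude "push-over" votes for a weak opponent. For IRV, the closest work is Eggers and Nowacki (2024), who iterate best responses numerically with few candidates and observe that strategic voting produces negative feedback. Baltz (2022) treats any number of candidates and identifies *indirect pivotality*, in which a vote for one candidate elects another. His simulations give similar pivotal probabilities in IRV and SMDP, but he leaves open what happens once voters react to those probabilities.

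This paper makes three advances. The first is to show that IRV can sustain every lottery over every number $\kappa\ge3$ of candidates. For each lottery and tolerance, I construct an open set of electorates in which an equilibrium approximates the lottery, and in which voters who keep responding to polls never move away from it. For example, all $\kappa$ candidates can each win with probability about $1/\kappa$ in arbitrarily large elections. No bound on viable candidates of the kind that Cox (1997) proposes for other systems holds for IRV. Two familiar tactics supply the feedback: some voters compromise when their favourite looks weak in later rounds, and others cast push-over votes when they can spare them.

Second, the outcomes can be ones that sincere IRV rules out. A candidate ranked last by a majority can win with probability approaching one as $\kappa$ grows. Persistent ties also occur throughout an explicit family of three-candidate "centre squeeze" electorates.

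Finally, I compare the two systems. SMDP cannot sustain the uniform lottery for any $\kappa\ge3$, and with three candidates it cannot sustain any uncertain outcome.

These results concern what equilibrium permits, and they do not exclude other equilibria. The stability is local, and it is stability of a set of polls. For general $\kappa$ the open sets are specially constructed and may be small.

## 2 Pivotal probabilities in equilibrium

I first describe a family of elections whose pivotal probabilities can be calculated. I then give a criterion for stability and build electorates that satisfy it.

### 2.1 Notation and assumptions

The candidates are $0,1,\dots,d$, where $\kappa=d+1\ge3$ is fixed. In each round every ballot counts for its highest-ranked remaining candidate, and the candidate with the fewest votes is dropped.

**Assumption 1:** The number of voters is Poisson with mean $n$. Their utility vectors $u\in\mathbb R^\kappa$ are drawn independently from a commonly known distribution $\mu$, the *electorate*. Each voter maximizes the expected utility of the winner.

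**Assumption 2:** Every voter ranks all candidates. Ties are broken by a uniformly random priority order, drawn independently for each round.

A *poll* $p$ is a distribution over ballots. Given $p$, a voter regards the numbers of other ballots of each kind $\beta$ as independent Poisson variables with means $np_\beta$ (Myerson, 1998). Let $U_u(\beta)$ be her expected utility from adding $\beta$.

Her ballot is *pivotal* if it changes the winner, holding the priority orders fixed. In the first round that it affects, it saves some candidate. It is *directly* pivotal if that candidate is the new winner, and *indirectly* pivotal otherwise.

Let $B(p)$ be the set of polls that can result when every voter chooses among her best responses to $p$. This correspondence has nonempty convex values and a closed graph. An *equilibrium* is a poll with $p\in B(p)$. I model repeated polling by the best-response dynamics of Gilboa and Matsui (1991),
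$$\dot p\in B(p)-p. \tag{1}$$
A **trap** is a nonempty compact set $K$ of polls such that every solution of (1) starting in $K$ is in the interior of $K$ at all later times. Interiors are relative to the simplex of polls.

A set of electorates *sustains* a lottery $\lambda$ *within* $\varepsilon$ if, for all large $n$, each of its members has a trap that contains an equilibrium and on which every candidate $c$ wins with probability within $\varepsilon$ of $\lambda_c$. The lottery is **sustainable** if, for every $\varepsilon>0$, some nonempty open set of electorates sustains it within $\varepsilon$.

Openness refers to the weak topology. It allows small changes to all utilities and group sizes, and the addition of a small share of arbitrary voters. A tie that depends on an exact balance of preferences therefore does not count.

I write $\Phi$ and $\varphi$ for the standard normal distribution function and density, and $e_k$ for the $k$th unit vector.

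### 2.2 Expected vote totals

Call candidate $0$ the *anchor*. In the elections I construct, round $1$ is a contest between $0$ and $1$ to avoid elimination. Its survivor faces $2$ in round $2$, and so on. The remaining candidates in round $k$ form a *ladder state*
$$S(i,k)=\{i\}\cup\{k,k+1,\dots,d\},\qquad 0\le i<k\le d.$$
Let $T_{ik}$ be the vote total of $i$ minus that of $k$ in this state, and let $T=(T_{01},\dots,T_{0d})$.

A ballot $\beta$ contributes a *vector* $v(\beta)\in\{-1,0,1\}^d$ to $T$. A ballot stays with a candidate until that candidate is dropped. So the possible vectors are exactly those made of a string of $0$s and $-1$s ending in $-1$, followed by a string of $1$s, where either string may be empty.

The vector determines whom the ballot counts for in every $S(0,k)$: when $v_k=0$, it is the index of the next $-1$. In particular, it determines the first choice. Define
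$$b_0=(1,\dots,1),\qquad b_j=(0,\dots,0,-1,1,\dots,1),$$
with $-1$ in position $j$. The vectors $b_1,\dots,b_d$ form a basis of the lattice $\mathbb Z^d$. Also put
$$\tau(p)=\sum_\beta p_\beta v(\beta),\qquad m(p)=\sqrt n\,\tau(p),\qquad \Sigma(p)=\sum_\beta p_\beta v(\beta)v(\beta)^\top .$$
Then $T/\sqrt n$ has mean $m(p)$ and covariance $\Sigma(p)$.

A compact set of polls is *regular* if each of its members satisfies three conditions:

- **(R1)** In every $S(i,k)$, each candidate $l>k$ has a larger expected total than both $i$ and $k$.
- **(R2)** $\mathbb E T_{ik}>0$ whenever $1\le i<k$.
- **(R3)** For each $j\ge1$, ballots with vector $b_j$ have positive mass.

On a regular set, Chernoff bounds give the following outside an event of exponentially small probability. With or without one extra ballot, the count passes through ladder states, and the first candidate to defeat the anchor wins. If nobody defeats it, the anchor wins.

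### 2.3 Direct and indirect pivotality

For $Z\sim N(m,\Sigma)$, let the *Gaussian winner* be the first $k$ with $Z_k<0$, or $0$ if there is none. Let $G_u(m,\Sigma)$ be its expected utility, and let $g=\nabla_mG_u$.

**Lemma 1.** *The following hold uniformly over bounded $u$ and over polls in a regular set with $m(p)$ bounded.*

*(a) The winning probabilities differ from the Gaussian ones at $(m(p),\Sigma(p))$ by $o(1)$.*

*(b) $\sqrt n\,[U_u(\beta)-U_u(\gamma)]=[v(\beta)-v(\gamma)]\cdot g+o(1)$.*

*(c) Every ballot is pivotal with probability $\Theta(n^{-1/2})$. A ballot that ranks the anchor first is indirectly pivotal with probability $\Theta(n^{-1/2})$.*

*Proof.* By compactness it suffices to consider sequences along which $p$ and $m(p)$ converge. Part (a) is the central limit theorem, since (R3) makes $\Sigma$ nonsingular.

Let $F$ be a function of the signs of its $d$ arguments, and let $v=\sum_{j\ge1}a_jb_j$ be a fixed integer vector. Let $N_j$ count ballots with vector $b_j$, and write $\bar N_j=\mathbb EN_j$. Adding $v$ to $T$ amounts to adding $a_j$ to each $N_j$. The ratio of shifted to unshifted Poisson probabilities is $1+\sum_ja_j(N_j-\bar N_j)/\bar N_j$, with error $O(1/n)$ in mean absolute value. The joint central limit theorem and bounded second moments give
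$$\sqrt n\,\mathbb E[F(T+v)-F(T)]=\mathbb E\Big[F(T)\sum_j a_j\frac{\sqrt n\,(N_j-\bar N_j)}{\bar N_j}\Big]+o(1)=v\cdot\nabla_m\mathbb EF(Z)+o(1). \tag{2}$$
This proves (b).

Apart from an exponentially unlikely event, pivotality requires $|T_{0k}|\le1$ for some $k$. Conditioning on everything but $N_k$ shows that this has probability $O(n^{-1/2})$. For the lower bound, take the first $k$ with $v_k(\beta)\ne0$. The Gaussian probability that $k$ wins depends only on $m_1,\dots,m_k$ and has a negative derivative in $m_k$. By (2), the ballot changes that candidate's chance by order $n^{-1/2}$.

Finally, apply (2) to $F(x)=\mathbf 1\{x_1>0,\,x_2<0\}$ with shifts $e_1+e_2$ and $e_2$, and subtract. The event $\{T_{01}=0,\ T_{02}\le-2\}$ has probability of order $n^{-1/2}$. If the anchor would lose the tie-break, a first-place vote for it changes the winner from $1$ to $2$. ∎

### 2.4 Trapping the poll

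Consider finitely many groups $t$ with distinct utilities $u_t$ and positive masses $w_t$ summing to one. Give each group a set $A_t$ of *admissible* ballots. Let $Q_0$ be the set of polls in which every group uses admissible ballots, and let
$$Q_\omega=\{(1-\omega)p^0+\omega p':\ p^0\in Q_0,\ p'\text{ any poll}\}.$$

**Lemma 2.** *Suppose $\tau(Q_0)$ is a neighbourhood of $0$, and let $D\subset\mathbb R^d$ be a convex polytope with nonempty interior. Suppose there are $\theta>0$ and disjoint open neighbourhoods $O_t$ of the $u_t$ such that, for all large $n$ and all $p\in Q_\theta$ with $m(p)$ within $\theta$ of $D$:*

*(i) every best response of every $u\in O_t$ belongs to $A_t$;*

*(ii) if $m(p)$ is within $\theta$ of a facet with outward unit normal $\nu$, then $\nu\cdot\sum_tw_tv(\beta_t)\le-\theta$ whenever each $\beta_t$ is a best response of some member of $O_t$.*

*Then, for small $\omega>0$ and all large $n$, the set $K=\{p\in Q_\omega:m(p)\in D\}$ is a trap containing an equilibrium, for every electorate in the open set*
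$$\{\mu:\ \mu(O_t)>(1-\omega/2)w_t\text{ for all }t\}.$$

*Proof.* The set $K$ is compact and convex, and it is nonempty for large $n$. If $\omega'<\omega$, then $Q_{\omega'}$ lies in the interior of $Q_\omega$, because every poll near $(1-\omega')p^0+\omega'p'$ dominates $(1-\omega)p^0$ coordinatewise. So for $\omega<\theta$, the hypotheses apply on a neighbourhood of $K$.

On that neighbourhood, (i) places every $\hat p\in B(p)$ in $Q_{\omega/2}$. Near a facet, (ii) gives $\nu\cdot\tau(\hat p)\le-\theta/2$ if $\omega$ is small. Since $\tau(p)=O(n^{-1/2})$,
$$\nu\cdot\big(\tau(\hat p)-\tau(p)\big)<0. \tag{3}$$

Follow a solution that starts in $K$. While it stays in the neighbourhood, at time $s>0$ it belongs to $Q_{\omega(s)}$, where $\omega(s)=(1+e^{-s})\omega/2<\omega$. By (3), $m(p)$ immediately moves inward from any facet on which it starts, and it cannot reach a facet from inside. Hence $K$ is a trap.

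Now apply Kakutani's theorem to $(p,\hat p)\mapsto\{\operatorname{proj}_K\hat p\}\times B(p)$, using the Euclidean projection. At a fixed point, $(\hat p-p)\cdot(p'-p)\le0$ for all $p'\in K$. By (3) and convexity, we may take $p'=p+s(\hat p-p)$ for small $s>0$. Thus $\hat p=p$. ∎

### 2.5 Building the electorate

Fix $\varepsilon>0$ and a lottery $\lambda$ with positive entries. Put $\sigma_k^2=2^{k-d}$ and $\Sigma^*=\operatorname{diag}(\sigma_k^2)$. With this covariance, the anchor survives round $k$ with conditional probability $q_k=\Phi(m_k/\sigma_k)$. Choose $m^*$ so that
$$1-q_k=\frac{\lambda_k}{\lambda_0+\lambda_k+\dots+\lambda_d}.$$
The Gaussian winner at $(m^*,\Sigma^*)$ then has distribution $\lambda$. Define continuation values by $W_{d+1}=u(0)$ and $W_k=q_kW_{k+1}+(1-q_k)u(k)$. Writing $q_k'=dq_k/dm_k$, we have
$$g_k=q_1\cdots q_{k-1}\,q_k'\,\big(W_{k+1}-u(k)\big). \tag{4}$$
I use four kinds of group. The quantities that define their utilities are evaluated at $m^*$.

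**Loyalists and blockers.** Loyalist group $j$, for $0\le j\le d$, is assigned the ballot with $j$ first and the other candidates in increasing order. Its vector is $b_j$. Blocker group $k$, for $2\le k\le d$, is assigned the ballot
$$(k-1,\ 1,\dots,k-2,\ k,\ 0,\ k+1,\dots,d),$$
whose vector is $b_{k-1}-2e_k$.

For any of these groups, let $j$ be its first choice and $v$ its vector. For a small $\delta>0$, set its utilities as follows:

- $u(0)=1$, and $u(l)=-\delta l$ whenever $v_l=1$.
- For loyalist group $j\ge1$, $u(j)=2$.
- For blocker group $k$, $u(k)=2$, and $u(k-1)$ is large enough that $W_{k-1}>3$.
- $u(i)=W_j-\delta$ for $1\le i<j$.

By (4), for $l\ge\max(j,1)$ the coordinate $g_l$ has the sign of $v_l$ and stays away from zero as $\delta\to0$. For $1\le i<j$, $g_i$ is positive and $O(\delta)$. So for small $\delta$, a feasible vector maximizing its product with $g$ agrees with $v$ from position $j$ on. Its earlier entries must then be $0$ or $-1$, and $0$ is better. Thus $v$ is the unique optimal vector. These utilities also satisfy
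$$u(i)>u(l)\quad\text{whenever }1\le i<l\text{ and }l>j. \tag{5}$$

**Compromisers.** For $1\le j<d$, compromiser group $j$ has
$$u(0)=1,\qquad u(i)=2\ \ (1\le i<j),\qquad u(j)=q_{j+1}\cdots q_d,\qquad u(l)=0\ \ (l>j).$$
Its gradient is negative before position $j$, zero at $j$, and positive afterwards. Its optimal vectors are exactly
$$v_j^\pm=(-1,\dots,-1,\pm1,1,\dots,1).$$
Put $\Delta_j=v_j^+-v_j^-=2e_j$ and $h_j(m)=\Delta_j\cdot g$. Then $h_j$ is a positive function times $q_{j+1}\cdots q_d-u(j)$. At $m^*$ its derivative in $m_l$ is positive for $l>j$ and zero otherwise.

**Pushers.** This group has $u(d)=1$, $u(0)=0$, and $u(i)=\bar u$ for $1\le i<d$. With $\ell=\sum_{i<d}q_i'/q_i$, define $\bar u$ by
$$(1-q_d-\bar u)\,\ell=2q_d'. \tag{6}$$
Here $G_u=\bar u+q_1\cdots q_{d-1}(1-q_d-\bar u)$, so $g_i>0$ for $i<d$. The best vector ending in $1$ is $v_d^+=b_0$, and the best ending in $-1$ is $v_d^-=b_d$. Put $\Delta_d=v_d^+-v_d^-=(1,\dots,1,2)$. Then
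$$h_d(m):=\Delta_d\cdot g=q_1\cdots q_{d-1}\big[(1-q_d-\bar u)\ell-2q_d'\big],$$
which vanishes at $m^*$. There its derivatives in $m_1,\dots,m_{d-1}$ are negative, because $(\log\Phi)''<0$. Its derivative in $m_d$ is $-q_1\cdots q_{d-1}q_d'(\ell-2m_d^*)$. This too is negative provided that
$$\ell>2m_d^*. \tag{7}$$
I assume (7) for now and verify it in Section 2.7.

**The polytope.** Write $m-m^*=\sum_ix_i\Delta_i$, and define
$$a_i=-\nabla h_d(m^*)\cdot\Delta_i>0,\qquad y_j=\sum_{i\le j}a_ix_i.$$
The linear part of $h_d$ is $-y_d$. For $j<d$, the linear part of $h_j$ is a combination of $x_{j+1},\dots,x_d$ with a positive coefficient on $x_{j+1}$. Since $x_i=(y_i-y_{i-1})/a_i$, for every $j\le d$ there is $c_j>0$ such that
$$h_j=-c_jy_j+(\text{a linear function of }y_{j+1},\dots,y_d)+O(|y|^2).$$
Let $D=\{m:|y_j|\le r\rho^j\text{ for all }j\}$, choosing first $\rho$ and then $r$ small. Then
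$$h_j<0\ \text{ on the facet }y_j=r\rho^j,\qquad h_j>0\ \text{ on the facet }y_j=-r\rho^j. \tag{8}$$
Take $r$ small enough that two further properties hold throughout $D$. The Gaussian lottery is within $\varepsilon/2$ of $\lambda$, and each group strictly prefers its vectors that are optimal at $m^*$ to all other vectors.

**The masses.** Give blocker group $k$ mass $f_k$, compromiser group $j$ mass $\eta_j$, and the pushers mass $\eta_d$. Choose
$$1\gg f_d\gg\dots\gg f_2\gg\eta_d\gg\dots\gg\eta_1\gg\theta>0, \tag{9}$$
where each number is sufficiently small given the earlier choices, and none depends on $n$. Stabilizing a system by separating its speeds of adjustment is an idea of Fisher and Fuller (1958).

Choose loyalist masses $w_0,\dots,w_d$ so that the total mass is one and $\tau=0$ when compromisers and pushers split evenly between their two vectors. This linear system is nonsingular, because $b_0,\dots,b_d$ are affinely independent. Its solution is
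$$w_0=2^{-d}+O(f_d),\qquad w_j=2^{j-1-d}+O(f_d)\quad(j\ge1).$$

A ballot is admissible for a loyalist or blocker if it counts for the same candidate as her assigned ballot in every ladder state. It is admissible for a compromiser or pusher if it has one of her two vectors. Then
$$\tau(Q_0)=\Big\{\sum_js_j\eta_j\Delta_j:\ |s_j|\le\tfrac12\Big\}, \tag{10}$$
which is a neighbourhood of $0$.

The set $\{p\in Q_\theta:|\tau(p)|\le\theta\}$ is regular. In $S(i,k)$, loyalist group $j$ counts for $i$ if $j<k$, and for $j$ otherwise. So $i$ and $k$ have shares $2^{k-1-d}+O(f_d)$, and the later candidates have about twice that or more. This gives (R1), and (R3) is immediate.

For $i\ge1$, every loyalist and blocker contributes equally to $T_{ik}$ and $T_{0k}$, except for blocker group $k$, which contributes $1$ and $-1$ respectively. Hence
$$\mathbb ET_{ik}/n=2f_k+O(\eta_d)\in[f_k,3f_k]\qquad(1\le i<k), \tag{11}$$
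which gives (R2). Finally, the limiting loyalist masses yield variances $2^{k-d}$ and zero covariances, so $\Sigma(p)=\Sigma^*+O(f_d)$.

### 2.6 The lower ranks

Lemma 1 determines how ballots count while the anchor remains. The ladder also depends on how they count afterwards, and that choice is governed by exponentially unlikely events.

**Lemma 3.** *Let $p\in Q_\theta$, with $m(p)$ bounded and $n$ large. Let $u$ be sufficiently close to the utility of a loyalist or blocker with assigned ballot $\alpha$. If $v(\gamma)=v(\alpha)$ and $\gamma$ is not admissible, then $U_u(\alpha)>U_u(\gamma)$.*

*Proof.* The constants $c,C>0$ below depend only on $d$. The two ballots agree in every $S(0,l)$ and have the same first choice $j$. Let $k$ be the least index for which they disagree in some $S(i,k)$, and fix such an $i$. Then $i\ge1$ and $k>j$. By construction, $\alpha$ counts for $i'$ in every $S(i',k)$ with $i'\ge1$.

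Let $E$ be the event that either of the following occurs:

- some comparison in (R1) fails to hold by at least three realized votes;
- $T_{i'l}\le1$ for some $l>k$ and $1\le i'<l$.

Set $f_{d+1}=1$. By (11) and Chernoff bounds,
$$\mathbb P(E)\le Ce^{-cf_{k+1}^2n}. \tag{12}$$

Outside $E$, the counts with $\alpha$ and with $\gamma$ reach the same state $S(i',k)$. If $i'=0$, they drop the anchor in the same round or never, and so have the same winner. If $i'\ge1$, the survivor of round $k$ wins. Since $\alpha$ supports $i'$, the winners can differ only if $\alpha$ elects $i'$ and $\gamma$ elects $k$. By (5), $\alpha$ is weakly better outside $E$.

Now let $H$ be the event
$$T_{0l}=2\ \ (l<i),\qquad T_{0i}=-2,\qquad T_{il}=2\ \ (i<l<k),\qquad T_{ik}=0.$$
On $H\setminus E$, the ballot $\alpha$ elects $i$, while $\gamma$ elects $k$ with probability at least $1/2$.

To bound $\mathbb P(H)$, let $N_l$ count the ballots admissible for loyalist group $l$. The variables $N_1,\dots,N_k$ are independent Poisson variables with means at least $2^{-\kappa}n$. The $l$th margin in the definition of $H$ equals
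$$N_1+\dots+N_{l-1}-N_l+\xi_l,$$
where the vector $\xi$ is independent of $N_1,\dots,N_k$. Each of these margins has expectation at most $3f_kn$ in absolute value.

With probability tending to one, $|\xi_l-\mathbb E\xi_l|\le f_kn$ for all $l$. Given such a $\xi$, the triangular system defining $H$ has a unique integer solution, and it satisfies $|N_l-\mathbb EN_l|\le Cf_kn$. Since $f_k$ is small, Stirling's formula gives
$$\mathbb P(H)\ge c\,n^{-d/2}e^{-Cf_k^2n}.$$
By (9) and (12), $\mathbb P(E)=o(\mathbb P(H))$. The gain on $H\setminus E$ therefore exceeds any loss on $E$. ∎

### 2.7 The full result

**Theorem 1.** *Under Assumptions 1 and 2, every lottery over $\kappa\ge3$ candidates is sustainable under IRV. The traps can be chosen so that, throughout them, every candidate has an expected first-round share of at least $2^{-\kappa}$, every ballot is pivotal with probability $\Theta(n^{-1/2})$, and ballots of total mass at least $2^{-\kappa}$ are indirectly pivotal with probability $\Theta(n^{-1/2})$.*

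*Proof.* By approximation it suffices to treat lotteries with positive entries. Label the candidates so that $\lambda_0\le\lambda_d$. Then $m_d^*\le0$, so (7) holds.

The preferences between vectors on $D$, including (8), are finitely many strict inequalities on compact sets. They were fixed before the masses, and they survive small changes in $u$, $m$ and $\Sigma$. By (9) and Lemma 1(b), they hold for the actual payoffs when $n$ is large, $u$ is near its group's utility, $p\in Q_\theta$, and $m(p)$ is within $\theta$ of $D$ or of the relevant facet. Together with Lemma 3, this proves hypothesis (i) of Lemma 2.

For (ii), any selection of best responses has
$$\sum_tw_tv(\beta_t)=\sum_is_i\eta_i\Delta_i,\qquad s_i=\pm\tfrac12.$$
Near the facet $y_j=r\rho^j$, (8) forces $s_j=-1/2$. The $y_j$-coordinate of this vector is then at most
$$-\tfrac12a_j\eta_j+\tfrac12\sum_{i<j}a_i\eta_i,$$
which is negative by (9). The opposite facet is symmetric. Since $\theta$ is chosen last, (ii) follows.

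Lemma 2 supplies the open set, the traps and the equilibria. Lemma 1 and the loyalist masses give the remaining claims. ∎

Under sincere voting, a candidate whom a majority ranks last cannot win a final round. Strategic voting removes this protection almost entirely.

**Theorem 2.** *Under Assumptions 1 and 2, for every $\kappa\ge5$ there is a nonempty open set of electorates in which a strict majority strictly prefers every other candidate to candidate $0$, and in which, for all large $n$, candidate $0$ wins with probability greater than $1-4\kappa\,2^{-\kappa/2}$ throughout a trap containing an equilibrium.*

*Proof.* Use the construction with every $q_k$ equal to $q=1-2^{(3-d)/2}$, and let $z=\Phi^{-1}(q)=m_d^*$. The first term of $\ell$ and the inequality $\varphi(z)>z(1-\Phi(z))$ give
$$\ell>2^{(d-1)/2}\varphi(z)=\frac{2\varphi(z)}{1-q}>2z.$$
So (7) holds, and the proof of Theorem 1 applies. The same bound and (6) show that $\bar u>0$.

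The pushers therefore have the anchor as their unique worst candidate. So do loyalist group $d$ and blocker group $d$, for small $\delta$. The last coordinate of $\tau=0$ reads $w_d+f_d+\eta_d/2=1/2$, so these three groups have total mass $1/2+\eta_d/2$. This majority persists when the neighbourhoods $O_t$ and the number $\omega$ are small. Finally,
$$\lambda_0=q^d\ge1-4(\kappa-1)2^{-\kappa/2},$$
and a small enough $\varepsilon$ gives the claim. ∎

## 3 A centre squeeze

The hierarchy (9) makes the general electorates very particular. With three candidates no hierarchy is needed. Let $0$ be a candidate of the right, $1$ a centrist, and $2$ a candidate of the left. There are four groups of positive mass:

| Group | Mass | Utilities $(u(0),u(1),u(2))$ |
|---|---|---|
| Right | $R$ | $(1,r_R,0)$ |
| Centre-right | $M_R$ | any with $u(1)>u(0)>u(2)$ |
| Centre-left | $M_L$ | any with $u(1)>u(2)>u(0)$ |
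| Left | $L$ | $(0,r_L,1)$ |

**Theorem 3.** *Under Assumptions 1 and 2, suppose that $r_R,r_L>0$ and*
$$L<\tfrac12<L+M_L,\qquad M_L<\tfrac16,\qquad 2M_R+M_L<\tfrac12,\qquad r_R+r_L<1.$$
*There is a lottery $\lambda$ with three positive entries such that, for every $\varepsilon>0$, a neighbourhood of this electorate sustains $\lambda$ within $\varepsilon$. On the traps every ballot is pivotal with probability $\Theta(n^{-1/2})$.*

For example, take $(R,M_R,M_L,L)=(0.33,0.14,0.11,0.42)$. Under sincere voting the centrist is dropped and the left wins 53% to 47%. In the trap, about 5.5% of voters compromise on the centrist and 3% push the right. The first round is about 30.5%, 30.5% and 39%, and a final between right and left is tied.

*Proof.* **The reference poll.** Admit the ballots $012$ and $102$ for the right, the sincere ballots for the centre, and $021$, $210$ and $201$ for the left. Let right voters of mass $z_R=\frac14-M_R-\frac12M_L$ rank $1$ first, and left voters of mass $z_L=L+M_L-\frac12$ rank $0$ first. The hypotheses give $0<z_R<R$ and $0<z_L<L$.

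At this poll $\tau=0$. Candidates $0$ and $1$ each have share $\frac14+\frac12M_L$, below the share $\frac12-M_L$ of candidate $2$. Also $\mathbb ET_{12}=(1-2L)n>0$. So (R1)–(R3) hold, and
$$\Sigma_{11}=\tfrac12+M_L,\qquad\Sigma_{12}=2M_L,\qquad\Sigma_{22}=1.$$
Put $\Delta_R=(2,0)$ and $\Delta_L=(1,2)$. Then $\tau(Q_0)$ consists of the vectors $s_R\Delta_R+s_L\Delta_L$ with $s$ in the rectangle
$$X=[z_R-R,\ z_R]\times[-z_L,\ L-z_L],$$
which has $0$ in its interior. Since $\Delta_R$ and $\Delta_L$ are independent, for small $\theta$ the set $\{p\in Q_\theta:|\tau(p)|\le\theta\}$ is regular, with covariance within $O(\theta)$ of the one above.

**Incentives.** Let $t_1$ be the conditional standard deviation of $Z_1$ given $Z_2$, and $t_2$ that of $Z_2$ given $Z_1$. Let $\psi$ be the density of $Z$ at the origin. In the linear coordinates
$$\xi=\frac{m_2-m_1\Sigma_{12}/\Sigma_{11}}{t_2},\qquad\zeta=\frac{m_1-m_2\Sigma_{12}}{t_1},$$
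the gradient is
$$g_1=\frac{\psi t_2}{\varphi(\xi)}\big[\Phi(\xi)u(0)+(1-\Phi(\xi))u(2)-u(1)\big],\qquad g_2=\frac{\psi t_1\Phi(\zeta)}{\varphi(\zeta)}\big[u(0)-u(2)\big].$$
The gains from ranking $0$ first, for the right and the left, are
$$h_R=2\psi t_2\frac{\Phi(\xi)-r_R}{\varphi(\xi)},\qquad h_L=\psi\Big[t_2\frac{1-r_L-\Phi(\xi)}{\varphi(\xi)}-2t_1\frac{\Phi(\zeta)}{\varphi(\zeta)}\Big].$$
Since $r_R+r_L<1$ and $\Phi/\varphi$ increases from $0$ to $\infty$, these have a unique common zero $m^*$. Let $\lambda$ be the Gaussian lottery there.

The feasible vectors are $(1,1)$, $(-1,1)$, $(-1,-1)$ and $(0,-1)$. Comparing them at $m^*$ shows that each group's optimal vectors are exactly its admissible ones. The ballots $012$ and $021$ differ only in a final between $1$ and $2$, which a voter decides with positive probability, so she strictly prefers the sincere order of that pair. This gives hypothesis (i) of Lemma 2 near $m^*$.

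**Feedback.** Write $m-m^*=x_R\Delta_R+x_L\Delta_L$. At $m^*$, the Jacobians have the sign patterns
$$\frac{\partial(h_R,h_L)}{\partial(\xi,\zeta)}=\begin{pmatrix}+&0\\-&-\end{pmatrix},\qquad\frac{\partial(\xi,\zeta)}{\partial(x_R,x_L)}=\begin{pmatrix}-&+\\+&+\end{pmatrix}.$$
Here I used $\xi(1-\Phi(\xi))<\varphi(\xi)$ and $0<M_L<1/6$. Their product has negative diagonal entries and a positive determinant. Multiply its rows by positive numbers to make the off-diagonal entries equal in absolute value. If one of them is zero, instead scale down the row containing the other. The resulting matrix $J$ satisfies $s\cdot Js<0$ for all $s\ne0$.

To first order, best responses at $x$ select a point $s\in X$ maximizing $s\cdot Jx$. Consider the quadrilateral
$$\{x:\ s\cdot Jx\le1\text{ for all }s\in X\}.$$
Each side corresponds to a corner $s$ of $X$ and has outward normal $J^\top s$. In the interior of that side, both coordinates of $Jx$ are nonzero, and the response $s$ points strictly inward.

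At a vertex one coordinate of $Jx$ vanishes, and the possible responses form an edge $I$ of $X$. Since $s\cdot Js<0$ on $I$, the minimax theorem gives $a\in I$ with $a\cdot Js<0$ for all $s\in I$. We may take $a$ in the relative interior of $I$. Cut off the vertex by imposing $a\cdot Jx\le1-\delta$, for a small $\delta>0$.

After all four cuts, both coordinates of $Jx$ are bounded away from zero on what remains of the old sides. On each new side one coordinate is bounded away from zero, which confines the response to $I$. So every response points strictly inward.

Shrink this octagon until those nonzero signs are also the signs of $h_R$ and $h_L$, and until the lottery is within $\varepsilon/2$ of $\lambda$. Its image in $m$ is the polytope $D$. By continuity and Lemma 1, hypothesis (ii) holds for small $\theta$. Lemmas 1 and 2 complete the proof. ∎

## 4 Persistent ties in IRV and SMDP

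The definitions of Section 2.1 apply to SMDP when a ballot is a single candidate. Call an electorate *smooth* if its utility vectors, after centring and normalizing, have a smooth positive density on the unit sphere of sum-zero vectors. Smooth electorates are dense, and so are smooth electorates in which no pair of candidates divides the voters evenly.

**Theorem 4.** *Consider SMDP under Assumption 1, with fair tie-breaking and a smooth electorate.*

*(a) For every $\kappa\ge3$ there is $\varepsilon_\kappa>0$, independent of the electorate, such that for large $n$ no trap keeps all winning probabilities within $\varepsilon_\kappa$ of $1/\kappa$.*

*(b) Suppose $\kappa=3$ and no pair divides the voters evenly. For every $\varepsilon>0$ and all large $n$, every trap contains a poll at which some candidate wins with probability above $1-\varepsilon$.*

*Hence SMDP does not sustain the uniform lottery for any $\kappa\ge3$, or any nondegenerate lottery for $\kappa=3$.*

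Part (b) expresses, for sets of polls, the bandwagon instability studied by Fey (1997).

*Proof.* Put $z_a=\sqrt{\kappa n}\,(p_a-1/\kappa)$. Let $G_u^n(z)$ be the expected utility of the winner, defined for nearby $z\in\mathbb R^\kappa$ through the corresponding Poisson means. The derivative $\partial_aG_u^n$ is $\sqrt{n/\kappa}$ times the gain from voting for $a$.

Differentiating the Poisson probabilities produces polynomial factors in the standardized counts. The central limit theorem therefore shows that $G_u^n$ and its first two derivatives converge locally uniformly to those of
$$G_u(z)=\mathbb E\,u(\arg\max_cX_c),\qquad X_c\sim N(z_c,1)\text{ independent}.$$
In the limit, $\partial_aG_u=\sum_{b\ne a}\pi_{ab}(u(a)-u(b))$, with symmetric weights $\pi_{ab}>0$.

Take a nonconstant $u$ for which both $a$ and $b$ maximize this gradient. I claim that, if $z=0$ or $\kappa=3$,
$$(\partial_a-\partial_b)^2G_u>0. \tag{13}$$
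If $z=0$, the weights are equal, so $u(a)=u(b)=\max u$. If $\kappa=3$, the gradient is nonzero and sums to zero. Its entries at $a$ and $b$ are thus positive, and neither candidate minimizes $u$. In both cases $a$ and $b$ are weakly better than every other candidate and strictly better than at least one.

The difference $Y=X_a-X_b$ is independent of $X_a+X_b$ and of the other scores. Increasing $|Y|$ raises $\max(X_a,X_b)$. So $\Gamma(y)=\mathbb E[u(\text{winner})\mid Y=y]$ strictly decreases for $y<0$ and strictly increases for $y>0$.

Moving $z$ along $e_a-e_b$ changes only the mean of $Y$. If $f$ is the density of $Y$, the first derivative of $G_u$ in that mean is $\int f\,d\Gamma$, which is zero by indifference. The second derivative is then $\frac12\int yf(y)\,d\Gamma(y)>0$. This proves (13).

By compactness, (13) holds for $G_u^n$ with a uniform positive lower bound, for normalized $u$ and large $n$. This is true for $z$ in a fixed neighbourhood of $0$, and for $z$ in any bounded set when $\kappa=3$.

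On such a set, the map from $u$ to the gradient, both taken modulo constants, is linear, invertible and smooth in $z$. So $B$ is single-valued and continuously differentiable. Let $F_{ab}$ be the set of normalized utilities for which $a$ and $b$ are both best responses, and let $f_\mu$ be the density on the sphere. Differentiating the mass on each side of these boundaries gives the divergence on the sum-zero subspace:
$$\operatorname{div}_zB=\sum_{a<b}\int_{F_{ab}}\frac{(\partial_a-\partial_b)^2G_u^n}{|\nabla_u(\partial_a-\partial_b)G_u^n|}\,f_\mu(u)\,dS(u)\ge c>0.$$
In the coordinates $p$, the field $B(p)-p$ has divergence at least $c\sqrt{\kappa n}-(\kappa-1)$, which is positive for large $n$. By Liouville's formula its flow expands volume. A trap has positive volume and is mapped into itself, so no trap lies within such a set.

For (a), if every winning probability is near $1/\kappa$, then $z$ is bounded, by Chebyshev's inequality. It is then near $0$, because the Gaussian winning probabilities are equal only at $z=0$. This proves (a).

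For (b), suppose that for infinitely many $n$ there is a trap on which nobody wins with probability above $1-\varepsilon$. On these traps the two largest shares differ by at most $C/\sqrt n$. By the volume argument, $z$ cannot stay bounded on them. So along a subsequence they contain polls with leading candidates $a,b$ and third candidate $c$ such that $\sqrt n(p_a-p_c)\to\infty$.

Follow a solution from such a poll for time $A/\sqrt n$, with $A$ fixed. Each share moves by at most $A/\sqrt n$, so $c$ stays far behind. By the local limit theorem, a decisive tie between $a$ and $b$ has probability of order $n^{-1/2}$, while pivotal events involving $c$ have probability $o(n^{-1/2})$.

All but a vanishing share of voters therefore best respond with their preferred member of $\{a,b\}$. Consequently $\sqrt n(p_a-p_b)$ changes by
$$A\big[\mu\{u(a)>u(b)\}-\mu\{u(b)>u(a)\}\big]+o(1).$$
For large $A$ this exceeds $2C$ in absolute value, so the solution leaves the trap. This contradiction proves (b). The last sentence of the theorem follows from (a), (b) and density. ∎

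## 5 Conclusion

Pivotal probabilities computed at a given poll do not show whether that poll will last. Under SMDP, strategic responses break up an evenly matched race in any smooth electorate. Under IRV they can preserve one among any number of candidates. They can do so in a centre squeeze that would not be close under sincere voting, and they can almost guarantee victory to the candidate a majority likes least. Indirect pivotality has the same order of magnitude as total pivotality in all of these equilibria, and it is the reason the pushers vote as they do.

Several questions remain open. My general construction uses complete rankings and first-round shares that grow geometrically, and I do not know whether short ballots or equal shares allow the same range of outcomes. Nor have I determined which nonuniform lotteries SMDP sustains with four or more candidates. Finally, the voters here know the distribution of preferences, and it would be useful to learn how much uncertainty about it these ties can withstand.
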